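\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prog}[2]{\medskip\noindent\quad{\bf PROG #1}\quad #2\par\medskip}

\title{Guards and Leakage Levels of Bounded Degree Programs over $\F_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'enyi entropies of different orders can disagree about which of two programs
leaks more. Zhu and Srivatsa proved that the disagreement disappears
asymptotically when the number of outputs is bounded. Their motivating example
has unboundedly many outputs, and its conflict is caused by a cheap test under
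which the output collapses. We show that this is the only cause of asymptotic
conflicts among deterministic programs with a uniform secret whose output bits
are polynomials of bounded degree over $\F_2$. The main step is a structure
theorem. If any number of equations of degree at most $d$ over $\F_2$ hold
together with probability $2^{-h}$, then they are all implied by a consistent
system of at most $2^{7d^2}h$ equations of degree at most $d$. Bounds linear in
$h$ were known for multilinear systems. The proof uses a version of the
Chevalley--Warning theorem in which the codimension replaces the number of
equations.
\end{abstract}

\section{Introduction}\label{sec:intro}

A program that handles a secret usually has to reveal something about it, and
quantitative information flow asks how much. For a deterministic program with a
uniform secret, one answer is the R\'enyi entropy $IL_\alpha$ of the output.
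This answer depends on the order $\alpha$, and two orders may rank two programs
in opposite ways. Zhu and Srivatsa \cite{ZS} proposed to let the secret grow and
to compare \emph{leakage levels}, that is, leakages up to constant factors. They
proved that all orders $\alpha>0$ then agree on \emph{finite order} programs,
which have a bounded number of outputs.

The example that motivates their work is not of finite order. It is the
following pair of programs of Smith \cite{Smith}, where the secret $A$ has $8k$
bits.

\prog{P1}{{\bf if} $A\equiv 0 \pmod 8$ {\bf then} $O=A$ {\bf else} $O=1$}
\prog{P2}{$O=$ the $k+1$ lowest bits of $A$}

\noindent
P2 leaks $k+1$ bits at every order. P1 leaks $\Theta(k)$ bits for $\alpha\le1$
and $\Theta(1)$ bits for each $\alpha>1$. The reason is visible in its text: a
cheap test, such as ``$A$ is odd'', collapses the output. We call such a test a
\emph{guard}. Does every conflict come from a guard, even when the program text
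contains no branch?

We answer this for a class that contains P1 and P2: the programs
$F:\F_2^n\to\F_2^m$ whose output bits are polynomials of degree at most a fixed
$d\ge2$. For $\alpha\le1$ the leakage level is $\log|F(\F_2^n)|$, by a standard
argument. Our main result is that for each $\alpha>1$ the level is
\[
\gamma(F)=\min_G\big(\text{number of equations of }G+\log|F(G)|\big),
\]
where $G$ ranges over the nonempty sets defined by equations of degree at most
$d-1$. More precisely,
\[
2^{-7d^2}\gamma(F)\le IL_\infty(F)\le (d-1)\,\gamma(F).
\]
So two orders can conflict only if, in one of the two programs, a cheap guard
collapses the set of outputs. We also treat each output separately. An output
of probability $2^{-h}$ is forced by a consistent system of at most $2^{7d^2}h$
equations of degree at most $d$, and any such system has at least $h/d$
equations. None of these bounds involves $n$ or $m$.

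The closest earlier results concern \emph{multilinear} maps. For these, Chen and
Ye \cite{CY} proved that the log-density of the zero set and its geometric
codimension agree up to constant factors, and Moshkovitz and Zhu \cite{MZ} made
the constants independent of the finite field; see also Baily and Lampert
\cite{BL}. Mili\'cevi\'c \cite{Mil25} proved that a multilinear variety of
density $2^{-h}$ contains one defined by $O(h+1)$ multilinear forms. These
theorems do not cover general programs by polarization. The multilinear form of
a polynomial ignores its lower degree terms, and over $\F_2$ even the top degree
terms cannot be recovered by setting the arguments equal. For general
polynomials over $\F_2$, Kaufman and Lovett \cite{KL} showed that bias implies
structure, with bounds that are far from linear. Dvir, Gutfreund, Rothblum and
Vadhan \cite{DGRV} studied the entropy of polynomial maps from the algorithmic
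side. We know of no earlier linear bound, for either the codimension or the
subvariety statement, that applies to arbitrary polynomial maps over $\F_2$.

Several ideas in the proof are borrowed. Taylor expansion at a generic point is
used as by Kumar and Saraf \cite{KS} and by Cohen and Moshkovitz \cite{CM}. The
passage from a field extension to polynomials of small degree resembles a step
in \cite{CY}. The lift in Lemma~\ref{lem:lift} is an explicit instance of the
embedding of polynomial functors over $\F_2$ into symmetric powers; see Kuhn
\cite{Kuhn}. The induction uses dependent random choice and the filling in of a
small exceptional set, in the manner of \cite{Mil19,Mil25}.

{\bf Outline.} Section~\ref{sec:model} sets up the model, and
Section~\ref{sec:conflict} locates the conflicts. Section~\ref{sec:main} proves
the guard theorem and examines its limits. Section~\ref{sec:samples} treats
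sample programs, and Section~\ref{sec:summary} concludes.

\section{Model Framework}\label{sec:model}

Logarithms are to base 2, and $\mu(B)$ is the density of a subset $B$ of a
finite vector space.

\begin{definition}
A \emph{program of degree at most $d$} is a map $F:\F_2^n\to\F_2^m$ whose
coordinates are polynomials of degree at most $d$. For $A$ uniform on $\F_2^n$
and $0\le\alpha\le\infty$, its \emph{leakage} $IL_\alpha(F)$ is the R\'enyi
entropy of order $\alpha$ of $F(A)$. The \emph{fibre} of $b$ is
$F^{-1}(F(b))$, and $p_F(b)$ is its density.
\end{definition}

Thus $IL_0(F)=\log|F(\F_2^n)|$ and $IL_\infty(F)=-\log\max_b p_F(b)$. The
leakage level in \cite{ZS} is based on $IL_\infty$. The quantity usually called
min-entropy leakage, following \cite{Smith}, is $IL_0$ in this setting.

\begin{definition}
A \emph{guard} of degree $e$ and length $K\ge0$ is a nonempty set
$G\subseteq\F_2^n$, given as the common zero set of $K$ polynomials of degree at
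most $e$. Let $F$ have degree at most $d$.
\begin{enumerate}
\item The \emph{guard cost} $\gamma(F)$ is the minimum of $K+\log|F(G)|$ over
guards $G$ of degree $d-1$, where $K$ is the length of $G$.
\item The \emph{certificate length} $\kappa_F(b)$ is the least length of a guard
of degree $d$ that contains $b$ and on which $F$ is constant.
\end{enumerate}
\end{definition}

The whole space is a guard of length $0$, so $\gamma(F)\le IL_0(F)$.

For vectors $y_1,\dots,y_d$ and $S\subseteq[d]$, put $y_S=\sum_{i\in S}y_i$. A
\emph{cone} is the common zero set in $\Fb_q^{\,n}$ of a family of forms of
positive degree, some of which may be zero. We use the following standard facts.

\begin{enumerate}
\item[(F1)] A guard of degree $e$ and length $K$ has density at least $2^{-eK}$.
Indeed, its indicator is a nonzero function of degree at most $eK$.
\item[(F2)] If $F$ has degree at most $d$, then $F(x+y)+F(x)$ has degree at most
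$d-1$ in $x$. Hence $\sum_{S\subseteq[d]}F(x+y_S)$ does not depend on $x$.
\item[(F3)] Every nonempty $B\subseteq\F_2^n$ contains a point $b$ with
$\Pr_y[\,b+y_S\in B\text{ for all }S\subseteq[d]\,]\ge\mu(B)^{2^d-1}$. Indeed,
$d$ applications of $\E_v\,\mu(B\cap(B+v))=\mu(B)^2$ and convexity give
probability at least $\mu(B)^{2^d}$ when $b$ is uniform on $\F_2^n$.
\item[(F4)] The codimension of an intersection of cones is at most the sum of
their codimensions. This follows from the affine dimension theorem
\cite[I.7.1]{Har}, since every component of a cone contains $0$.
\item[(F5)] (Chevalley \cite[Ch.~6]{LN}.) Forms of positive degree over $\F_q$
have a nontrivial common zero over $\F_q$ if the number of variables exceeds the
sum of their degrees.
\end{enumerate}

\section{Conflicts in Bounded Degree Programs}\label{sec:conflict}

A program of bounded degree has at most two leakage levels. The first part of
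the next lemma is the usual self-correction argument for Reed--Muller codes (see
\cite{AKKLR}), applied to entropy. The second part is classical.

\begin{lemma}\label{lem:two}
Let $F$ have degree at most $d$. Then
\begin{align*}
IL_1(F)\le IL_\alpha(F)\le IL_0(F)&\le(2^d-1)\,IL_1(F) &&\text{for }0\le\alpha\le1,\\
IL_\infty(F)\le IL_\alpha(F)&\le\frac{\alpha}{\alpha-1}\,IL_\infty(F) &&\text{for }1<\alpha<\infty.
\end{align*}
\end{lemma}

\begin{proof}
R\'enyi entropy is nonincreasing in $\alpha$. The last inequality of the second
line follows from $\sum_i p_i^\alpha\ge(\max_i p_i)^\alpha$.

For the first line, choose a random input $X$ such that $F(X)$ is uniform on the
image of $F$. Let $y_1,\dots,y_d$ be uniform and independent of each other and
of $X$. By (F2), $F(X)$ is determined by $y$ and the values $F(X+y_S)$ with
$S\neq\emptyset$. Each of these points $X+y_S$ is uniform. Therefore
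\[
IL_0(F)=H(F(X)\mid y)\le\sum_{S\ne\emptyset}H(F(X+y_S))=(2^d-1)\,IL_1(F).\qedhere
\]
\end{proof}

The two levels can be far apart in a program without branches. Let the secret be
$(x,y)\in\F_2^j\times\F_2^k$ with $1\le j\le k$.

\prog{P3}{$O=(x_iy_l)_{i\le j,\;l\le k}$}

\noindent
P3 has $(2^j-1)(2^k-1)+1$ outputs, and its likeliest output $0$ has probability
between $2^{-j}$ and $2^{1-j}$. Take $j=\lceil k^{1/3}\rceil$ and compare P3
with the program that prints $\lceil k^{2/3}\rceil$ bits of the secret. The
ratio of their leakages tends to $\infty$ for $\alpha\le1$ and to $0$ for
$\alpha>1$. So the ranking can be reversed already in degree 2.

\section{Quantifying Information Leakage by Guards}\label{sec:main}

We first sketch the argument. Suppose that every input in a guard $G$ has a
large fibre. Then $F$ takes few values on $G$, because distinct fibres are
disjoint. A random choice produces a guard in which \emph{almost} every input
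has a large fibre, and the difficulty is to remove the exceptions. For this we
attach to each input a geometric codimension. It controls the size of the fibre
and, unlike that size, satisfies a triangle inequality.

The control comes from the following counting lemma. Its bound does not depend
on the number of forms.

\begin{lemma}\label{lem:cw}
Let $f_1,\dots,f_m$ be forms over $\F_q$ in $n$ variables, with degrees between
$1$ and $N$. Suppose that the cone they define in $\Fb_q^{\,n}$ has codimension
$c$. Then they have at least $q^{\,n-N^3c}$ common zeros in $\F_q^n$.
\end{lemma}

\begin{proof}
We first show that there is a nontrivial zero in $\F_q^n$ if $n>N^3c$. This is
clear for $c=0$, so let $c\ge1$.

Give the cone its reduced structure, and choose a smooth point $a$ on a
component of codimension $c$. Near $a$ the ideal of the cone is generated by $c$
elements. So there are power series $g_i$ and $u_{ij}$ over $\Fb_q$, with
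$g_i(0)=0$, such that
\[
f_j(a+x)=\sum_{i=1}^c u_{ij}(x)\,g_i(x)\qquad\text{for all }j.
\]
Let $g_{ik}$ be the homogeneous part of $g_i$ of degree $k$. The part of
$f_j(a+x)$ of degree $\deg f_j$ is $f_j(x)$. Hence every $f_j$ lies in the ideal
generated by the $cN$ forms $g_{ik}$ with $i\le c$ and $1\le k\le N$. These
forms have their coefficients in some finite field $\F_{q^s}=\F_q(\theta)$.

Consider a vector $v(t)\in\F_q[t]^n$ with entries of degree less than
$\lceil s/N\rceil$. It has at least $ns/N$ coefficients, which we treat as
unknowns. Written in a basis of $\F_{q^s}$ over $\F_q$, the condition
$g_{ik}(v(\theta))=0$ consists of $s$ forms of degree $k$ in these unknowns. The
degrees of all these forms add up to at most $scN^2<ns/N$. By (F5) there is a
solution $v\neq0$.

For this solution $f_j(v(\theta))=0$ for all $j$. The polynomial $f_j(v(t))$ has
degree at most $N(\lceil s/N\rceil-1)<s$, while $\theta$ has degree $s$ over
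$\F_q$. So $f_j(v(t))$ is the zero polynomial. The leading coefficient vector of
$v(t)$ is therefore a nontrivial common zero in $\F_q^n$.

Now let $n$ be arbitrary, and let $Z\subseteq\F_q^n$ be the set of common zeros.
Choose a maximal subspace $L\subseteq\F_q^n$ with $L\cap Z=\{0\}$. By (F4), the
restrictions of the $f_j$ to $L$ define a cone of codimension at most $c$. So
$\dim L\le N^3c$ by the first part. If $x\notin L$, then by maximality $Z$
contains a point $\lambda x+l$ with $\lambda\ne0$ and $l\in L$. After scaling,
$Z$ meets $x+L$. Thus $Z$ meets every coset of $L$, which proves the bound.
\end{proof}

To apply the lemma we need forms, whereas a program is inhomogeneous and is
defined only modulo $x_i^2=x_i$. The next construction removes both problems.
Fix $d\ge1$ and put
\[
N=2^{d-1},\qquad \phi(z)=\sum_{i\ge0}z^{2^i}\in\F_2[[z]].
\]
The series $\phi$ is additive and satisfies $\phi(z)^2+\phi(z)=z$. For
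$f\in\F_2[x_1,\dots,x_n]$ of degree at most $d$, define its \emph{lift}
\[
\widehat f(u)=\text{the coefficient of }t^N\text{ in }f\big(\phi(tu_1),\dots,\phi(tu_n)\big).
\]
This is a form of degree $N$ in $u$. It is linear in $f$ and vanishes when $f$
is constant. We lift programs coordinatewise.

\begin{lemma}\label{lem:lift}
Let $f$ have degree at most $d$.
\begin{enumerate}
\item[(a)] $\widehat f$ depends only on the function that $f$ defines on $\F_2^n$.
\item[(b)] $\widehat{f\circ L}=\widehat f\circ L$ for every matrix $L$ over
$\F_2$ with $n$ rows.
\item[(c)] $\widehat f(x)=f(x)+f(0)$ for all $x\in\F_2^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $f$ vanishes on $\F_2^n$. By the division algorithm,
$f=\sum_i(x_i^2+x_i)g_i$ with $\deg g_i\le d-2$. The substitution turns this
into
\[
t\sum_iu_i\,g_i\big(\phi(tu_1),\dots,\phi(tu_n)\big).
\]
Every exponent of $t$ in this series is $1$ plus a sum of at most $d-2$ powers
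of two. But $N-1$ has $d-1$ ones in binary, so it is not such a sum. Hence
$\widehat f=0$.

(b) This follows from the additivity of $\phi$.

(c) As a function of $z\in\F_2$, we have $f(zx)=f(0)+z\,(f(x)+f(0))$. By (a) and
(b), $\widehat f(zx)=(f(x)+f(0))\,z^N$. Put $z=1$.
\end{proof}

\begin{definition}
Let $F$ have degree at most $d$, let $b\in\F_2^n$, and write $F_b(x)=F(b+x)$.
The \emph{local codimension} $c_F(b)$ is the codimension of the cone
$X_b=\{\widehat{F_b}=0\}\subseteq\Fb_2^{\,n}$. The \emph{cube probability} is
\[
\pi_F(b)=\Pr_{y_1,\dots,y_d}\big[\,F(b+y_S)=F(b)\text{ for all }S\subseteq[d]\,\big].
\]
Both quantities are taken with respect to the stated degree bound $d$.
\end{definition}

\begin{prop}\label{prop:local}
Let $F$ have degree at most $d$. For all $b,w_1,\dots,w_d\in\F_2^n$,
\begin{align}
\log(1/p_F(b))&\le N^3c_F(b),\label{eq:fibre}\\
c_F(b)&\le\log(1/\pi_F(b)),\label{eq:cube}\\
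c_F(b)&\le\sum_{\emptyset\ne S\subseteq[d]}c_F(b+w_S).\label{eq:triangle}
\end{align}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:lift}(c), the $\F_2$-points of $X_b$ are the $x$ with
$F(b+x)=F(b)$. So \eqref{eq:fibre} follows from Lemma~\ref{lem:cw}.

Next consider \eqref{eq:cube}. Let $q=2^d=2N$, and let
$\beta=(\beta_1,\dots,\beta_d)$ be a basis of $\F_q$ over $\F_2$. Let $L$ be the
matrix with columns $y_1,\dots,y_d\in\F_2^n$. The map $y\mapsto L\beta$ is a
bijection onto $\F_q^n$. If $y$ is counted in $\pi_F(b)$, then $F_b\circ L$ is a
constant function, and Lemma~\ref{lem:lift} gives
$\widehat{F_b}(L\beta)=\widehat{F_b\circ L}(\beta)=0$. Hence
\[
|X_b\cap\F_q^n|\ge\pi_F(b)\,q^n.
\]

For an upper bound, put $c=c_F(b)$. We choose $c$ linear combinations of the
coordinates of $\widehat{F_b}$ over $\Fb_2$, one at a time. While fewer than $c$
have been chosen, no component of their zero set lies in $X_b$, so a generic
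next combination vanishes on none of these components. The final zero set
contains $X_b$ and has pure codimension $c$. By B\'ezout's theorem, the degrees
of its components add up to at most $N^c$.

An irreducible variety of dimension $k$ and degree $\Delta$ has at most
$\Delta q^k$ points in $\F_q^n$. This follows by induction on $k$, by slicing
with the $q$ possible values of a nonconstant coordinate. Therefore
$|X_b\cap\F_q^n|\le N^cq^{n-c}=2^{-c}q^n$, and \eqref{eq:cube} holds.

Finally, by (F2) the function $\sum_{S}F_{b+w_S}$ is constant, so its lift is
zero. Hence $X_b$ contains the intersection of the cones $X_{b+w_S}$ with
$S\ne\emptyset$. Now \eqref{eq:triangle} follows from (F4).
\end{proof}

We can now construct guards.

\begin{prop}\label{prop:guard}
Let $F$ have degree at most $d$, let $b\in\F_2^n$, and put $M=2^{6d^2}c_F(b)$.
\begin{enumerate}
\item[(a)] Some guard $G\ni b$ of degree $d-1$ and length at most $M$ satisfies
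$|F(G)|\le2^M$.
\item[(b)] $\kappa_F(b)\le2M$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (b) follows from part (a) for the same $d$. A random linear map
$\lambda:\F_2^m\to\F_2^M$ sends a given $o\neq F(b)$ to $\lambda F(b)$ with
probability $2^{-M}$, and $F(G)$ contains fewer than $2^M$ such $o$. So some
$\lambda$ separates $F(b)$ from the rest of $F(G)$. Add to $G$ the $M$ equations
$\lambda F(x)=\lambda F(b)$.

We prove (a) by induction on $d$. If $d=1$, then $c_F(b)$ is the rank of the
linear part of $F$, and $G=\F_2^n$ works. If $c_F(b)=0$, then $F$ is constant by
Lemma~\ref{lem:lift}(c). So let $d\ge2$ and $c=c_F(b)\ge1$, and put
\[
r=2^{5d-3}c,\qquad K=2^{6(d-1)^2+1}r,\qquad \tau=4^dK.
\]
Let $B=\{x:\pi_F(x)<2^{-\tau}\}$ be the set of \emph{bad} inputs.

\smallskip
\emph{Step 1: choosing directions.} In the variables
$y_1,\dots,y_d,z_1,\dots,z_{d-1}$, consider the cone defined by
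\[
\widehat{F_b}(y_S+z_T)=0\qquad\text{for all }S\subseteq[d],\ T\subseteq[d-1].
\]
Each pair $(S,T)\neq(\emptyset,\emptyset)$ contributes the preimage of $X_b$
under a surjective linear map, which has codimension $c$. By (F4) the whole cone
has codimension at most $2^{2d-1}c$. By Lemma~\ref{lem:cw} its $\F_2$-points
have density at least $2^{-N^32^{2d-1}c}=2^{-r/2}\ge2^{1-r}$. In other words,
the quantity
\[
\sigma(y)=\Pr_z\big[\,F(b+y_S+z_T)=F(b)\text{ for all }S,T\,\big]
\]
has mean at least $2^{1-r}$. So the set $\mathcal Y=\{y:\sigma(y)\ge2^{-r}\}$
has density at least $2^{-r}$.

Define the program
\[
D_y(x)=\big(F(x+y_S)+F(x)\big)_{S\subseteq[d]},
\]
and let $V_y$ be its zero set. A fixed $x$ lies in $V_y$ with probability
$\pi_F(x)$ over $y$. Hence $\E_y\,\mu(V_y\cap B)\le2^{-\tau}$, and we can fix
$y\in\mathcal Y$ with
\begin{equation}\label{eq:fewbad}
\mu(V_y\cap B)\le2^{r-\tau}.
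\end{equation}

\emph{Step 2: a guard inside $V_y$.} By (F2), $D_y$ has degree at most $d-1$.
For every $z$ counted in $\sigma(y)$, we have $D_y(b+z_T)=0$ for all
$T\subseteq[d-1]$. Thus $D_y(b)=0$, and with respect to the degree bound $d-1$
we have $\pi_{D_y}(b)\ge2^{-r}$. By \eqref{eq:cube}, $c_{D_y}(b)\le r$. Part (b)
for degree $d-1$ gives a guard $G$ of degree $d-1$ and length at most $K$ with
\[
b\in G\subseteq V_y.
\]

\emph{Step 3: every input in $G$ has a large fibre.} Fix $x\in G$. The tuples
$(w_1,\dots,w_d)$ with $x+w_S\in G$ for all $S\ne\emptyset$ are defined by at
most $2^dK$ equations of degree at most $d-1$, and they include $w=0$. By (F1)
they have density at least $2^{-d2^dK}$.

For uniform $w$ and $S\neq\emptyset$, the point $x+w_S$ is uniform. By
\eqref{eq:fewbad}, the tuples for which one of these points lies in $V_y\cap B$
have density less than $2^{d+r-\tau}$. This is at most $2^{-d2^dK}$, because
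$\tau\ge2d\,2^dK$ and $d+r\le d\,2^dK$.

So there is a $w$ with $x+w_S\in G\setminus B$ for all $S\ne\emptyset$. By
\eqref{eq:cube}, each of these points has local codimension at most $\tau$. By
\eqref{eq:triangle}, $c_F(x)\le2^d\tau$. Finally, \eqref{eq:fibre} gives
\[
\log(1/p_F(x))\le N^32^d\tau=2^{6d-3}K=2^{6d^2-d+1}c\le M.
\]

Every fibre that meets $G$ therefore has density at least $2^{-M}$, so
$|F(G)|\le2^M$. The last display also shows that $K\le M$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $F:\F_2^n\to\F_2^m$ have degree at most $d$.
\begin{enumerate}
\item[(a)] For every input $b$,
\[
\frac{c_F(b)}{d\,2^d}\le\kappa_F(b)\le2^{6d^2+1}c_F(b)
\qquad\text{and}\qquad \kappa_F(b)\ge\frac1d\log\frac1{p_F(b)}.
\]
\item[(b)] Every nonempty set $B$ on which $F$ is constant contains an input $b$
with
\[
c_F(b)\le2^d\log(1/\mu(B))\qquad\text{and}\qquad
\kappa_F(b)\le2^{7d^2}\log(1/\mu(B)).
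\]
\item[(c)] $2^{-7d^2}\gamma(F)\le IL_\infty(F)\le(d-1)\,\gamma(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound is Proposition~\ref{prop:guard}(b). Suppose that a guard
$G\ni b$ of degree $d$ and length $K$ lies in the fibre of $b$. Then
$p_F(b)\ge2^{-dK}$ by (F1). Applying (F1) to the conditions $b+y_S\in G$ gives
$\pi_F(b)\ge2^{-d2^dK}$. Hence $c_F(b)\le d\,2^dK$ by \eqref{eq:cube}.

(b) By (F3), some $b\in B$ has $\pi_F(b)\ge\mu(B)^{2^d-1}$. Apply
\eqref{eq:cube} and part (a), noting that $6d^2+d+1\le7d^2$.

(c) Apply (b) to a largest fibre. This gives an input $b$ with
$c_F(b)\le2^dIL_\infty(F)$. By Proposition~\ref{prop:guard}(a),
\[
\gamma(F)\le2^{6d^2+1}c_F(b)\le2^{7d^2}IL_\infty(F).
\]
Conversely, let $G$ be a guard of degree $d-1$ and length $K$. By (F1), some
fibre has density at least $2^{-(d-1)K}/|F(G)|$. So
$IL_\infty(F)\le(d-1)K+\log|F(G)|$.
\end{proof}

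Taking $B=F^{-1}(0)$ in (b) gives the statement about systems of equations in
the abstract. (For linear systems that statement is immediate.) Part (b) also
describes typical runs. In a fibre of density $p$, the inputs with
$\kappa_F(b)>2^{7d^2}(\log(1/p)+s)$ form less than a fraction $2^{-s}$ of the
fibre, since otherwise we could take them as $B$. Moreover, \eqref{eq:fibre} and
(b) identify the leakage level geometrically:
\[
2^{-d}\min_bc_F(b)\le IL_\infty(F)\le2^{3d-3}\min_bc_F(b).
\]

We return to the comparison of two sequences of programs $(F_k)$ and $(F'_k)$.
The procedure of \cite{ZS} looks at the lower and upper limits of
$IL_\alpha(F_k)/IL_\alpha(F'_k)$. Its \emph{verdict} depends only on whether each
limit is zero, positive and finite, or infinite.

\begin{cor}\label{cor:compare}
Let $(F_k)$ and $(F'_k)$ be nonconstant programs of degree at most a fixed
$d\ge2$. For $0\le\alpha\le1$ the verdict is the one given by $IL_0$. For
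$1<\alpha\le\infty$ it is the one given by $\gamma$. If two orders give
different verdicts, then
\[
\liminf_{k\to\infty}\frac{\gamma(F_k)}{IL_0(F_k)}=0
\qquad\text{or}\qquad
\liminf_{k\to\infty}\frac{\gamma(F'_k)}{IL_0(F'_k)}=0.
\]
\end{cor}

\begin{proof}
Bounded factors do not change a verdict, so the first two claims follow from
Lemma~\ref{lem:two} and Theorem~\ref{thm:main}(c). If both lower limits are
positive, then $\gamma$ and $IL_0$ are within bounded factors of each other on
both sequences, and all verdicts coincide.
\end{proof}

The next lemma shows that the constant in Theorem~\ref{thm:main}(c) must be
exponential in $d$, and that the degree of the guard cannot be lowered.

\begin{lemma}\label{lem:limits}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For each integer $h\ge1$, some program of degree $d$ has
$IL_\infty\le2^{1-d}h$ and $\gamma\ge h/d-1$.
\item[(b)] There is $\varepsilon=\varepsilon(d)>0$ such that, for all large $n$,
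some program $F$ of degree at most $d$ on $2n$ bits has the following
properties. It satisfies $IL_\infty(F)\le d-1$, and every guard $G$ of degree
$d-2$ and length $K$ has $K+\log|F(G)|\ge\varepsilon n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F$ print the products of $h$ disjoint blocks of $d$ bits. Then
$IL_\infty(F)=-h\log(1-2^{-d})\le2^{1-d}h$.

Every fibre is a product of $h$ proper subsets of $\F_2^d$. Fix a monomial order
that refines degree. The functions supported on a proper subset of one block
have a basis with distinct leading monomials, none of which is $1$. Taking
products over the blocks, we see that a nonzero function supported on a fibre
has degree at least $h$.

Now take a guard that attains $\gamma(F)$, and add $\lceil\log|F(G)|\rceil$
equations to it as in Proposition~\ref{prop:guard}(b). The result lies in one
fibre, and its indicator has degree at most $d(\gamma(F)+1)$.

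(b) We use the following bound \cite{BHL}: the restrictions of the polynomials
of degree at most $e$ to any set of at least $2^k$ points of $\F_2^n$ form a
space of dimension at least $\binom ke$.

Let $F(x,y)=g(x)\,y$ with $x,y\in\F_2^n$, where $g$ is a uniformly random
polynomial of degree at most $d-1$. Let $\varepsilon\le1/(4d)$. There are at
most $2^{\varepsilon n(2n+1)^{d-2}}$ guards of degree $d-2$ and length at most
$\varepsilon n$. By (F1), each of them projects onto at least $2^{3n/4}$ values
of $x$. So $g$ vanishes on a given one with probability at most
$2^{-\binom{\lfloor3n/4\rfloor}{d-1}}$. For small $\varepsilon$ and large $n$,
the union bound is below $1/2$. We may therefore fix $g$ such that $g(0)=0$ and
$g$ vanishes identically on none of these guards.

By (F1), $IL_\infty(F)\le d-1$. For each of these guards $G$, the set
$G\cap\{g=1\}$ is nonempty, so it has density at least $2^{-n/4-d}$. On this set
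$F=y$, so $|F(G)|\ge2^{3n/4-d}\ge2^{\varepsilon n}$. Guards of length greater
than $\varepsilon n$ satisfy the claim trivially.
\end{proof}

\section{Results on Sample Programs}\label{sec:samples}

We begin with P1. Let $A_0,A_1,\dots$ be the bits of the secret, and put
$g=(1+A_0)(1+A_1)(1+A_2)$. The output bits are $1+g,0,0,gA_3,gA_4,\dots$, so P1
has degree 4. The guard $A_0=1$ gives $\gamma=1$, whereas $IL_0\ge8k-3$. For P2,
Theorem~\ref{thm:main}(c) with $d=4$ gives $\gamma\ge(k+1)/3$, so no cheap guard
exists. The two programs are on the same level for $\alpha\le1$, and P2 is on a
higher level for $\alpha>1$. In P3 the guard is $x=0$, of length $j$.

The next program shows that Theorem~\ref{thm:main}(b) cannot hold for every
input of a fibre. Its secret is $(x,y)\in\F_2\times\F_2^k$.

\prog{P4}{$O=(1+x)\,y$}

\noindent
Here $d=2$. The inputs $(1,0)$ and $(0,0)$ both give the output $0$, which has
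probability more than $1/2$. At $(1,0)$ the lift is $(xy_i)_i$, and both the
local codimension and the certificate length are $1$. At $(0,0)$ the lift is
$(y_i^2+xy_i)_i$ and the local codimension is $k$. By
Theorem~\ref{thm:main}(a), a certificate for this run needs at least $k/8$
equations.

The last program shows why the lift is needed. Its secret consists of bits $x_i$
and $w_{ij}=w_{ji}$ for distinct $i,j\le k$, where $k\ge2$.

\prog{P5}{$v_i=x_i+\sum_{j\ne i}w_{ij}$;\quad $O=(v_iv_j)_{i<j}$}

\noindent
The output $0$ has probability $(k+1)/2^k$. The multilinear normal forms of the
output bits are $v_iv_j+w_{ij}^2+w_{ij}$. Their zero set over $\Fb_2$ has
codimension $\binom k2$, which is the wrong order of magnitude. The lifts at $0$
are the forms $v_iv_j$, and they define a cone of codimension $k-1$.

\section{Summary}\label{sec:summary}

A program of bounded degree over $\F_2$ with a uniform secret has at most two
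leakage levels. For $\alpha\le1$ the level is the logarithm of the number of
outputs. For $\alpha>1$ it is the guard cost, or equivalently the least local
codimension. Conflicts between leakage levels in this class therefore arise only
as they do in Smith's example.

Some questions remain. The best constant in Theorem~\ref{thm:main}(c) lies
between $2^{d-1}/d$ and $2^{7d^2}$. Lemma~\ref{lem:cw} holds over every finite
field, but we have proved the guard theorem only over $\F_2$. The proof gives no
efficient way to find a guard. Finally, a certificate forces the output as a
function on $\F_2^n$, and we obtain no low degree identity over $\F_2$ that
witnesses this. In particular, the theorem does not give a linear bound for
partition rank in terms of analytic rank.

\end{document}
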